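# One Equation Suffices: A Short Proof that ElementaryNet is Non-Strategic

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative models of human play start from a "level-0" rule that is not supposed to reason about the opponent. When that rule is a neural network, this property needs proof. d'Eon, Murad, Leyton-Brown, and Wright showed that their ElementaryNet architecture is never a quantal best response to a dominance-responsive opponent. Their proof goes through the general theory of elementary models and, written in full, combines four separate results. We give a direct proof that uses no lemmas. On the $2\times2$ games whose payoffs are proportional to the product of the two actions, equality between ElementaryNet and a quantal best response is one equation in two real variables. A single limit removes every term of the network that involves the opponent's payoffs, and the theorem follows. We also shorten the companion proof that GameNet can act strategically.

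## 1 Introduction

People facing a new game often appear to reason only a few steps about one another. Level-$k$ and cognitive hierarchy models describe this by starting from a non-strategic level-0 rule and letting each higher level respond to those beneath it (Nagel 1995; Camerer, Ho, and Chong 2004). The fitted levels can be read as depths of reasoning only if the level-0 rule does none of that reasoning itself.

This becomes a concern once the rule is learned from data, as it is in GameNet (Hartford, Wright, and Leyton-Brown 2016). d'Eon et al. (2025) showed that GameNet's level-0 network can compute a strategic response, and proposed ElementaryNet to replace it. Each component of ElementaryNet sees only one linear combination of the two players' payoffs, called a potential. Their main theorem (Theorem 4.1) says that this architecture is *weakly non-strategic*: it cannot be a quantal best response to an opponent who favors sufficiently dominant actions.

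The simplest proof we know of reduces this claim to a theorem of Wright and Leyton-Brown (2022, Theorem 5). Following the account in Section 4 and Appendix C of d'Eon et al., the whole argument has four parts.

1. Linear potentials are *dictatorial* or *non-encoding*, so each component of the network is *elementary*.
2. Quantal best response is *strongly dominance responsive in the limit*.
3. Against a dominance-responsive opponent it is also *other-responsive*, as one pair of games shows.
4. No convex combination of elementary models has both properties, as a case analysis and a second pair of games show.

This machinery was designed for general potentials. How much of it is needed for ElementaryNet?

We reprove both theoretical results of d'Eon et al. from the definitions. First, as a warm-up, Section 3 shows that GameNet can act strategically with two hidden layers, where the original construction used three.

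Second, Section 4 gives our main contribution, a short proof of the ElementaryNet theorem for any number of linear potentials and arbitrary response functions. We make both payoff matrices multiples of one fixed matrix. Every potential matrix is then a multiple of it too, so each component becomes a non-negative function of one real number. One equation between these functions replaces the four parts above and their five auxiliary notions.

The underlying intuitions are due to Wright and Leyton-Brown: a component cannot notice movement along a level set of its potential, while a quantal responder avoids very costly actions and reacts to changes in beliefs. Our contribution is the family of games on which all of this can be read from a single formula.

## 2 Preliminaries

A *game* $G=(U^1,U^2)$ is a pair of real $n\times m$ matrices. When player 1 chooses row $i$ and player 2 chooses column $j$, they receive $U^1_{ij}$ and $U^2_{ij}$. A *behavioral model* $f_k$ assigns to each game a probability distribution $f_k(G)$ over player $k$'s actions. We state results for player 1; exchanging the players gives them for player 2.

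### 2.1 Behavioral Models

We use the logit choice rule (McKelvey and Palfrey 1995).

**Definition 2.1.** The *quantal best response* with precision $\lambda\neq0$ to a distribution $s$ over columns is
$$QBR_1(s;\lambda,G)(i)\propto\exp\Big(\lambda\sum_j U^1_{ij}\,s(j)\Big).$$

With two rows, row 2 is played with probability $\sigma(\lambda d)$, where $d$ is its expected advantage over row 1 and $\sigma(z)=1/(1+e^{-z})$. The function $\sigma$ is strictly increasing and tends to $0$ at $-\infty$. The usual case is $\lambda>0$. Zero precision must be excluded, because it gives uniform play against every opponent.

Player 2's *maxmax* model, $\mathrm{maxmax}_2(G)$, is uniform over the columns that contain a largest entry of $U^2$.

### 2.2 GameNet

Write $\operatorname{rowmax}(X)_{ij}=\max_b X_{ib}$ and $\operatorname{colmax}(X)_{ij}=\max_a X_{aj}$. GameNet's *feature layers* take $U^1$ and $U^2$ as inputs. Each hidden unit forms an affine combination of the previous layer's matrices and their row and column maxima, then applies $\operatorname{relu}(z)=\max\{0,z\}$ entrywise. Each unit of the last layer yields the softmax of its row sums, and the output is a convex combination of these distributions.

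### 2.3 Non-Strategic Behavior

The next two definitions are due to Wright and Leyton-Brown (2022). We give them in the form used by d'Eon et al.

**Definition 2.2.** An action is *$\zeta$-dominant* if it earns over $\zeta$ more than each of the player's other actions, whatever the opponent does. A model is *dominance responsive* if, for some $\zeta>0$, it always gives a $\zeta$-dominant action strictly more probability than any other action.

**Definition 2.3.** A model $f_1$ is *weakly non-strategic* if there is no precision $\lambda\ne0$ and dominance-responsive model $f_2$ with $f_1(G)=QBR_1(f_2(G);\lambda,G)$ for all games $G$.

## 3 Two Feature Layers are Already Strategic

To respond to a maxmax opponent, d'Eon et al. locate the opponent's column by pooling, build a zero-one indicator of it, and use the indicator to mask $U^1$. We keep their pooling and masking, but the indicator turns out to be unnecessary. The statement below contains both their Theorem 3.1 and its extension to negative payoffs (their Theorem B.1).

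**Theorem 3.1.** *Fix $C,\delta>0$. Let $\mathcal G$ be the set of games with payoffs in $[-C,C]$ in which any two entries of $U^2$ differ by at least $\delta$. There are feature layers with two hidden layers and three hidden units in total that output $QBR_1(\mathrm{maxmax}_2(G);1,G)$ for every $G\in\mathcal G$.*

*Proof.* Let the first layer compute
$$X=U^1+C,\qquad Y=\operatorname{colmax}(U^2)+C.$$
Both matrices are non-negative, so relu leaves them unchanged. Let the second layer compute
$$Z=\operatorname{relu}\Big(X-\frac{2C}{\delta}\big(\operatorname{rowmax}(Y)-Y\big)\Big).$$
The matrix $\operatorname{rowmax}(Y)-Y$ is zero in the unique maxmax column $j^*$ and at least $\delta$ elsewhere. Since the entries of $X$ lie in $[0,2C]$, the matrix $Z$ agrees with $X$ in column $j^*$ and is zero elsewhere. Row $i$ of $Z$ thus sums to $U^1_{ij^*}+C$, and the softmax gives it probability proportional to $\exp(U^1_{ij^*})$. ∎

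## 4 A Direct Proof for ElementaryNet

The network above works by keeping the two payoff matrices apart until its last layer. We now turn to the architecture that rules this out.

### 4.1 The Architecture

An *ElementaryNet* (d'Eon et al. 2025) is a model
$$f_1(G)=\sum_{p=1}^{P}w_p\,h^p\big(\alpha_pU^1+\beta_pU^2\big),\tag{1}$$
where the weights $w_p\ge0$ sum to one and each *response function* $h^p$ maps a matrix to a distribution over its rows. In the learned-potential version, $\alpha_p$ and $\beta_p$ are any real numbers. The fixed-potential version takes $(\alpha_p,\beta_p)$ to be $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. In practice the $h^p$ are neural networks, but we let them be arbitrary functions.

### 4.2 One Family of Games Suffices

**Theorem 4.1** (d'Eon et al. 2025). *Every model of the form (1) is weakly non-strategic.*

*Proof.* Suppose that $f_1$ is the quantal best response, with precision $\lambda\neq0$, to some model $f_2$. For $x,y\in\mathbb R$, consider the game
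$$G_{x,y}=(xM,\;yM),\qquad M=[\,ij\,]_{i,j\in\{1,2\}}=\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$
Let $\mu(x,y)\in[1,2]$ be the mean of player 2's action $j$ under $f_2(G_{x,y})$, so that row $i$ has expected payoff $i\,x\,\mu(x,y)$. Let $g_p(t)=w_p\,h^p(tM)(2)\ge0$. Computing the probability of row 2 in both ways gives
$$\sum_{p=1}^P g_p(\alpha_px+\beta_py)=\sigma\big(\lambda x\,\mu(x,y)\big).\tag{2}$$

Take any $p$ with $\beta_p\neq0$ and any $t\in\mathbb R$. Put $y=(t-\alpha_px)/\beta_p$ in (2) and let $\lambda x\to-\infty$. The right side tends to $0$, while the left side stays at least $g_p(t)$. Hence $g_p(t)=0$.

Every term on the left of (2) that involves $y$ therefore vanishes. Since $\sigma$ is injective, $\mu(1,y)$ does not depend on $y$.

But for any $y>\zeta>0$, column 2 is $\zeta$-dominant in $G_{1,y}$ and column 1 is $\zeta$-dominant in $G_{1,-y}$. A dominance-responsive model would thus have $\mu(1,y)>3/2>\mu(1,-y)$ for large $y$. So $f_2$ is not dominance responsive. ∎

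To picture the argument, draw the $(x,y)$-plane and take $\lambda>0$. Each term on the left of (2) is a *ridge function*, meaning that it is constant along a family of parallel lines. Unless these lines are vertical, every one of them runs off to the far left, where row 2 is almost never played. The term is therefore zero. Only terms with vertical lines survive, and they cannot tell which column the opponent prefers.

The same games also exhibit the alternative that d'Eon et al. state after their theorem: an ElementaryNet either ignores $U^2$ or keeps playing badly dominated actions. Indeed, if $f_1$ depends on $U^2$, then some $p$ has $w_p>0$ and $\beta_p\ne0$. Along the line $\alpha_px+\beta_py=0$, that component always outputs $h^p(0)$, so one fixed row always receives probability at least $w_p/2$. Toward one end of the line, that row is dominated by an arbitrarily large margin.

## 5 Conclusions and Discussion

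ElementaryNet's guarantee can be checked on a single two-parameter family of $2\times2$ games. The proof needs no continuity or equivariance, and it never uses the fact that the weights sum to one. Even non-negativity can be dropped at the cost of a short induction, which we give in Appendix A.

We note two limits on the method. First, linearity is what keeps every potential matrix a multiple of $M$. The theorem of Wright and Leyton-Brown also covers nonlinear potentials, which neither version of ElementaryNet uses, and we have not reproved it in that generality.

Second, our proof, like the earlier one, uses arbitrarily large payoffs. Since d'Eon et al. standardize payoffs before training, it would be useful to know which guarantees survive on a bounded range of games.

## References

Buhmann, M. D.; and Pinkus, A. 1999. Identifying Linear Combinations of Ridge Functions. *Advances in Applied Mathematics*, 22: 103–118.

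Camerer, C. F.; Ho, T.-H.; and Chong, J.-K. 2004. A Cognitive Hierarchy Model of Games. *Quarterly Journal of Economics*, 119(3): 861–898.

d'Eon, G.; Murad, H.; Leyton-Brown, K.; and Wright, J. R. 2025. ElementaryNet: A Non-Strategic Neural Network for Predicting Human Behavior in Normal-Form Games. arXiv:2503.05925.

Hartford, J.; Wright, J. R.; and Leyton-Brown, K. 2016. Deep Learning for Predicting Human Strategic Behavior. In *Advances in Neural Information Processing Systems 29*.

McKelvey, R. D.; and Palfrey, T. R. 1995. Quantal Response Equilibria for Normal Form Games. *Games and Economic Behavior*, 10(1): 6–38.

Nagel, R. 1995. Unraveling in Guessing Games: An Experimental Study. *American Economic Review*, 85(5): 1313–1326.

Pinkus, A. 2015. *Ridge Functions*. Cambridge University Press.

Wang, M.-X.; and Qu, Y. 2019. Approximation Capabilities of Neural Networks on Unbounded Domains. arXiv:1910.09293.

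Wright, J. R.; and Leyton-Brown, K. 2022. A Formal Separation Between Strategic and Nonstrategic Behavior. arXiv:1812.11571 (first version 2018).

## Appendix A. Additional Proofs: Weights of Either Sign

This appendix is not needed for Theorem 4.1. It shows that equation (2) also handles components that cancel one another, a case outside the theorem on convex combinations. Removing a ridge function by differencing along its level lines is a standard technique (see Buhmann and Pinkus 1999; Pinkus 2015). Wang and Qu (2019) prove a related obstruction for shallow networks that are integrable on a half-plane.

**Theorem A.1.** *Let $f_1$ be a behavioral model of the form (1), where now the $w_p$ are arbitrary real numbers and the $h^p$ return arbitrary real vectors. Then $f_1$ is weakly non-strategic.*

*Proof.* Suppose again that $f_1$ is a quantal best response to $f_2$. Equation (2) still holds. Its common value $F(x,y)$ lies between $0$ and $\sigma(\lambda x)$ whenever $\lambda x<0$, so
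$$\sup_y|F(x,y)|\to0\quad\text{as }\lambda x\to-\infty.\tag{3}$$
We claim that every finite sum $F(x,y)=\sum_p g_p(\alpha_px+\beta_py)$ satisfying (3) is independent of $y$. We use induction on the number of terms with $\beta_p\neq0$. If there are none, the claim is immediate.

Otherwise, choose $r$ with $\beta_r\ne0$ and put $c=\alpha_r/\beta_r$. For $d\in\mathbb R$, define
$$F_d(x,y)=F(x,y)-F(x+d,\;y-cd).$$
This is a sum of the same form, with $g_p(t)$ replaced by $g_p(t)-g_p\big(t+(\alpha_p-c\beta_p)d\big)$. Its $r$th term is zero and can be discarded, and it still satisfies (3). By induction, $F_d$ is independent of $y$. By (3), $F_d\to F$ pointwise as $\lambda d\to-\infty$, which proves the claim.

Thus $\mu(1,y)$ does not depend on $y$. As in the last paragraph of the proof of Theorem 4.1, it follows that $f_2$ is not dominance responsive. ∎
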